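# Counting Bifunction Values for Smooth Monotone Equilibrium Problems, with Application to Variational Inequalities and the Nash–Cournot Model

Claude

*Autonomous unpublished manuscript*

**Abstract:** We ask how many scalar values $f(u,v)$ are needed to solve an equilibrium problem in $\mathbb R^d$. The bifunction is monotone and convex in its second argument, and its gradient in that argument is $L$-Lipschitz. The feasible set contains a known ball of radius $R$ in which a solution lies. Put $T=LR/\varepsilon$, where $\varepsilon$ is the required residual. For $2\le T\le d$, the optimal number of values has order $dT$. The lower bound holds for all adaptive randomized methods with exact real answers, and it loses no logarithm. For quadratic bifunctions and every $T\ge2$, the order is $d\min\{T,d\}$. For the symmetric Nash–Cournot model it is $d\min\{\sqrt T,d\}$. For large $d$ and $T\ge d$, the complexity of the full class is $d^2\log T$ up to a factor $\log d$, and this remains true for pseudomonotone bifunctions. The main tool is a lower bound for solving linear systems from arbitrary adaptive linear measurements of the matrix.

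**Keywords:** equilibrium problem; oracle complexity; Lipschitz-type condition; derivative-free method; random matrix; variational inequality

## 1. Introduction

Given a closed convex set $C\subset\mathbb R^d$ and a bifunction $f$ vanishing on the diagonal, the *equilibrium problem* [1] asks for

$$p^*\in C\quad\text{with}\quad f(p^*,v)\ge0,\quad\forall\,v\in C.\tag{1}$$

Convex minimization, zero-sum games and variational inequalities all have this form. The extragradient methods of Korpelevich [2] and Popov [3] were carried over to (1) by Tran et al. [4] and by Lyashko and Semenov [5], under a Lipschitz-type condition.

In 2020, Rehman et al. [6] added inertia and a variable stepsize to Popov's scheme. They present a single evaluation of the bifunction per iteration as a main advantage. That evaluation is a whole function $f(v_n,\cdot)$, whereas their stepsize rule uses individual numbers $f(u,v)$. This suggests counting the numbers themselves. A gradient of $f(v_n,\cdot)$ costs about $d$ of them. A method could instead move after every number, choose its questions at random, and never learn a full gradient. Can it finish sooner?

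When each query returns a vector, the complexity is well understood. With $T$ as in the abstract, order $T$ operator evaluations are necessary and sufficient in high dimension [7–10]. Randomized lower bounds for matrix–vector products are due to Braverman et al. [11] and Dereziński et al. [12]. Recent results on generalized Lipschitz operators [13] and on finite sums [14] also count vectors. A vector bound of order $T$ implies only order $T$ for scalars, while finite differences use order $dT$.

For scalar queries there are many algorithms, such as random search [15] and coordinate methods [16]. Statistical lower bounds such as [17] need a stochastic oracle. Bounds nearly quadratic in $d$ were recently found for nonsmooth convex problems, with one-bit answers [18] and with exact values [19]. Scalar queries to a matrix were studied in [20], and rounds of adaptive measurements for low-rank recovery in [21]. We know of no earlier bound of order $dT$ for monotone problems.

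In this study, we prove that moving after every number saves at most a constant factor when $2\le T\le d$. As in [11], the hard instances are nearly square Gaussian matrices. The argument there uses the fact that matrix–vector products leave a smaller random matrix of the same kind, and scalar queries destroy this structure. We use two facts that hold on every affine slice of matrix space instead. One is the convexity of circular means of a log-determinant. The other is an integration-by-parts identity for the Wishart density. The matching upper bounds are routine adaptations of known methods.

Section 2 fixes the model and collects known facts. Section 3 gives the upper bounds. Section 4 proves the lower bounds and the main theorems. Section 5 treats variational inequalities, games and the Nash–Cournot model.

## 2. Preliminaries

Fix $L,R,\varepsilon>0$ with $T:=LR/\varepsilon\ge2$. Throughout, $C$ is a known closed convex set containing the closed ball $\mathcal B(0,R)$. Its metric projection is $P_C$ and its normal cone is $N_C$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide absolute constants. The Frobenius norm is $\|\cdot\|_F$. A standard complex Gaussian $\zeta$ has $\mathbb E|\zeta|^2=1$.

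**Assumption 1.** *The bifunction $f:\mathbb R^d\times\mathbb R^d\to\mathbb R$ has the following properties.*

- *$f_1$. $f(u,u)=0$ and $f(u,v)+f(v,u)\le0$ for all $u,v$.*
- *$f_2$. Each $f(u,\cdot)$ is convex and differentiable, and*
$$\|\nabla_2f(u,v)-\nabla_2f(u',v')\|\le L\max\{\|u-u'\|,\|v-v'\|\}.$$
- *$f_3$. Problem (1) has a solution $p^*$ with $\|p^*\|\le R$.*

Let $\mathcal M$ be this class. The operator $G(u):=\nabla_2f(u,u)$ is $L$-Lipschitz. It is monotone because $\langle G(u),v-u\rangle\le f(u,v)$. Integration along $[v,w]$ gives

$$f(u,w)-f(u,v)-f(v,w)\le L\|u-v\|\,\|v-w\|.$$

Thus the Lipschitz-type condition holds with $c_1=c_2=L/2$, and our lower bounds apply to the larger class of [6].

Let $\mathcal Q\subset\mathcal M$ consist of the *quadratic* bifunctions $\langle Au+Bv+b,v-u\rangle$. Let $\mathcal P\subset\mathcal M$ consist of the *potential* bifunctions, those for which $G$ is a gradient.

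**Definition 1.** *A point $u\in C$ is an $\varepsilon$-solution if $f(u,v)\ge-\varepsilon\|v-u\|$ for all $v\in C$. By convexity and differentiation, this is equivalent to*

$$\langle G(u),v-u\rangle\ge-\varepsilon\|v-u\|,\quad\forall\,v\in C.\tag{2}$$

In particular, (2) holds if $G(u)+N_C(u)$ contains a vector of norm at most $\varepsilon$.

**Definition 2.** *A method chooses pairs $(u,v)\in\mathbb R^d\times\mathbb R^d$ and receives the exact numbers $f(u,v)$. Each choice, and the output, is a measurable function of the earlier answers and an independent random seed. For a class $\mathcal F$, let $\mathsf N(\mathcal F)$ be the least $N$ such that some method using at most $N$ values returns an $\varepsilon$-solution with probability at least $2/3$ for every $f\in\mathcal F$.*

A *measurement* of an unknown vector or matrix is the value of a linear functional. For a complex matrix the functional is complex-linear. A *procedure* chooses measurements adaptively, as in Definition 2. Its *transcript* consists of the seed and the answers. By orthogonalizing and padding, we may assume that a procedure makes a fixed number of orthonormal measurements.

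**Lemma 1.** *Let $X$ have a density, and let $V$ be the common kernel of the $N$ functionals measured by a procedure. Given the transcript, the law of $X$ is the normalized restriction of its density to the translate of $V$ consistent with the answers.*

*If $X$ is standard Gaussian, then $X=\hat X+Z$. Here $\hat X\perp V$ is determined by the transcript, $Z$ is conditionally standard Gaussian on $V$, and $\mathbb E\|\hat X\|_F^2=N$.*

**Proof.** Fix the seed. For one measurement the first claim is Fubini's theorem. Given its answer, the next functional is fixed, so we repeat the argument inside the hyperplane. In the Gaussian case, each new answer is conditionally standard Gaussian. □

**Lemma 2.** *Standard Gaussian matrices have the following properties.*

*(i) If $M$ is complex of size $n\times(n+k)$, then $\det MM^*$ is a product of Gamma variables of shapes $k+1,\dots,k+n$. Each diagonal entry of $(MM^*)^{-1}$ is the reciprocal of a Gamma variable of shape $k+1$.*

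*(ii) If $X$ is real of size $m\times n$ with $m\ge n$, each diagonal entry of $(X^TX)^{-1}$ has the law of $1/\chi^2_{m-n+1}$.*

*(iii) A real or complex $m\times n$ matrix has $\mathbb E\|X\|^4\lesssim(m+n)^2$. If it is real and $m-2\ge n\ge2$, then $\mathbb E\,\sigma_{\min}(X)^{-1}\le e\sqrt m/(m-n)$.*

Parts (i) and (ii) come from the distance between a Gaussian vector and an independent subspace. Part (iii) follows from [22], Propositions 10.1–10.3.

**Lemma 3.** *(i) [23] The mean over $|\zeta|=r$ of a subharmonic function on $\mathbb C$ is a convex function of $\log r$.*

*(ii) [24] A half-space whose boundary passes through the centroid of a convex body contains at most a fraction $1-1/e$ of its volume.*

*(iii) ([25]; see also [26]) Let $g$ be convex with $L$-Lipschitz gradient and have a minimizer on $C$ of norm at most $R$. Then $n$ steps of FISTA from $0$, followed by $n$ steps of FISTA-G, give a point $x$ with $\|x-P_C(x-\nabla g(x)/L)\|\lesssim R/n^2$. Each step uses one gradient, one projection and fixed linear combinations.*

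## 3. An Algorithm Using Only Values and Its Analysis

Since $f(u,u)=0$, the vector

$$G_h(u)=h^{-1}\big(f(u,u+he_i)\big)_{i=1}^d$$

costs $d$ values and satisfies $\|G_h(u)-G(u)\|\le Lh\sqrt d/2$. We insert it into the anchored extragradient method of [9,10].

---

**Algorithm 1** (Anchored extragradient method with bifunction values)

**Initialization:** Take $u_0=y_0=0$, $\lambda=1/L$ and $h>0$.

**Iterative steps:** For $n\ge0$, put $w_n=\frac n{n+1}u_n$ and $v_n=w_n-\frac{n}{n+1}\lambda y_n$.

**Step 1:** Compute $u_{n+1}=P_C(w_n-\lambda G_h(v_n))$.

**Step 2:** Compute $y_{n+1}=(w_n-u_{n+1})/\lambda-G_h(v_n)+G_h(u_{n+1})$.

---

**Lemma 4.** *Deterministic methods give $\mathsf N(\mathcal M)\lesssim dT$, $\mathsf N(\mathcal P)\lesssim d\sqrt T$ and $\mathsf N(\mathcal Q)\lesssim d^2$.*

**Proof.** First run Algorithm 1 with $G$ in place of $G_h$. Then $y_n\in G(u_n)+N_C(u_n)$ for $n\ge1$. With $z_n=(w_n-u_{n+1})/\lambda$, monotonicity and Lipschitz continuity give

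$$n(n+1)\langle y_{n+1}-y_n,u_{n+1}-u_n\rangle\ge0,\qquad\|y_{n+1}-z_n\|^2\le\big\|z_n-\tfrac n{n+1}y_n\big\|^2.$$

In the first inequality, substitute

$$n(u_{n+1}-u_n)=-u_{n+1}-(n+1)\lambda z_n,\qquad(n+1)(u_{n+1}-u_n)=-u_n-(n+1)\lambda z_n.$$

Combining the result with $\lambda(n+1)^2/2$ times the second inequality shows that

$$\Psi_n=\tfrac12\lambda n^2\|y_n\|^2+n\langle y_n,u_n\rangle$$

is nonincreasing. Since $\Psi_0=0$ and $\langle y_n,u_n-p^*\rangle\ge0$, we get $\|y_n\|\le2LR/n$.

Take $n=\lceil4T\rceil$. Every operation is Lipschitz, so using $G_h$ changes $y_n$ by an amount that tends to zero with $h$, uniformly on $\mathcal M$. The computed $y_n$ is within $Lh\sqrt d/2$ of $G(u_n)+N_C(u_n)$ at the computed $u_n$. Hence $u_n$ is an $\varepsilon$-solution for small $h$.

For $\mathcal P$, apply the same perturbation argument to Lemma 3(iii) and return $u=P_C(x-G_h(x)/L)$. Here $L(x-u)-G_h(x)+G(u)$ belongs to $G(u)+N_C(u)$.

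For $\mathcal Q$, the operator $G$ is affine and central differences are exact. So $2d(d+1)$ values determine $G$. □

**Lemma 5.** *$\mathsf N(\mathcal M)\lesssim d^2\log T$. This remains true if monotonicity is weakened to pseudomonotonicity on $C$, that is, $f(u,v)\ge0\Rightarrow f(v,u)\le0$ for $u,v\in C$.*

**Proof.** Let $\lambda=1/(2L)$. For $x\in\mathcal B(0,2R)$, put

$$u=P_C(x-\lambda G(x)),\qquad y=(x-u)/\lambda-G(x)+G(u)\in G(u)+N_C(u).$$

Pseudomonotonicity gives $\langle y,u-p^*\rangle\ge0$. Also $\langle y,x-u\rangle\ge L\|x-u\|^2$ and $\|y\|\le3L\|x-u\|$. Therefore $\langle y,x-p^*\rangle\ge\|y\|^2/(9L)$.

Now compute $u$ and $y$ with $G_h$, for a uniformly small $h$. If $\|y\|\le\varepsilon/2$, then $u$ is an $\varepsilon$-solution. Otherwise the half-space $\{z:\langle y,x-z\rangle\ge0\}$ contains $\mathcal B(p^*,\varepsilon/(20L))$.

Start from $\mathcal B(0,2R)$ and always cut at the centroid $x$ of the remaining body. By Lemma 3(ii), only $O(d\log T)$ cuts are possible. Each costs $2d$ values. □

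## 4. Lower Bounds for All Methods

We first show that a cheap linear solver, run repeatedly, would locate the lowest singular directions of its matrix. This step is a form of randomized range finding [22]. We then show that locating those directions takes a number of measurements proportional to the number of entries.

In this section, $E$ denotes the orthogonal projection onto the complement of an output subspace $U$.

**Lemma 6.** *Let $X$ be a random matrix, real or complex. Let a square matrix $D$ and an orthogonal projection $\Pi$ of rank $j$ be functions of $X$. Let $a$ be an independent standard Gaussian vector, with $\mathbb E\|Da\|^4\le K$. Suppose that a procedure, given $a$, makes $N$ measurements of $X$ and returns $x$ with*

$$\mathbb P(\|x-Da\|>\tau)\le\tau^4.$$

*Put $m=\lceil j/\tau^4\rceil$. Then $mN$ measurements suffice to find a subspace $U$ with $\dim U\le m$ and*

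$$\mathbb E\|ED\Pi\|_F^2\le(6+4K)\tau^2.$$

**Proof.** Replace $x$ by its projection onto the ball of radius $1/\tau$, and put $e=x-Da$. If $\|Da\|\le1/\tau$, then $\|e\|\le\tau$ on success and $\|e\|\le2/\tau$ on failure. If $\|Da\|>1/\tau$, then $\|e\|^2\le4\tau^2\|Da\|^4$. Thus $\mathbb E\|e\|^2\le(5+4K)\tau^2$.

Run the procedure $m$ times on the same $X$, with independent vectors $a_i$ and independent seeds. Let $U$ be the span of the outputs $x_i$. For the analysis only, put

$$Y=\frac1m\sum_{i=1}^m x_ia_i^*\Pi.$$

Then $\mathbb E[Y\mid X]-D\Pi=\mathbb E[ea^*\mid X]\Pi$. The coordinates of $a$ are orthonormal random variables. By Bessel's inequality, this bias has squared Frobenius norm at most $\mathbb E[\|e\|^2\mid X]$. The conditional variance of $Y$ is at most $j/(m\tau^2)\le\tau^2$. Finally $EY=0$, so $\|ED\Pi\|_F\le\|Y-D\Pi\|_F$. □

**Lemma 7.** *Let $1\le k\le n$. Let $M$ be a standard complex Gaussian $n\times(n+k)$ matrix, and let $\Pi$ project onto $\ker M$. Suppose that a procedure makes $N$ measurements and returns a subspace $U$ with $\dim U\le m$, where $N+nm\le n^2/20$. Then*

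$$\mathbb E\|E\Pi\|_F^2\ge k/256.$$

**Proof.** Append at most $nm$ measurements that reveal $M$ on $U$. Write $M=\hat M+Z$ as in Lemma 1. Then $\mathbb E\|\hat M\|_F^2\le n^2/20$, and every matrix in the complex subspace $V$ vanishes on $U$.

For $0<t\le n/25$, define

$$\Phi(M)=\log\det(MM^*+tI),\qquad Q=(MM^*+tI)^{-1},$$
$$\Pi_t=I-M^*QM=t(M^*M+tI)^{-1}.$$

The function $\Phi$ has bounded first and second derivatives. For every matrix $A$,

$$\partial_\zeta\partial_{\bar\zeta}\Phi(M+\zeta A)\big|_{\zeta=0}=\operatorname{tr}(QAA^*)-\operatorname{tr}(QAM^*QMA^*)=\operatorname{tr}(QA\Pi_tA^*)\ge0.\tag{3}$$

Put $\psi(s)=\mathbb E\,\Phi(\hat M+\sqrt s\,Z)$. We estimate $\psi'(1)$ from both sides.

By the heat equation on $V$, the number $\psi'(1)$ is the expected sum of (3) over an orthonormal basis of $V$. The terms are nonnegative, so we may enlarge $V$ to all matrices vanishing on $U$. That space has the basis $e_iw_l^*$, where $(w_l)$ is an orthonormal basis of $U^\perp$. Hence

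$$\psi'(1)\le\mathbb E\big[\operatorname{tr}(MM^*)^{-1}\cdot\operatorname{tr}(E\Pi_t)\big].\tag{4}$$

By (3), the function $\zeta\mapsto\Phi(\hat M+\zeta Z)$ is subharmonic. The conditional law of $Z$ is invariant under multiplication by $e^{i\vartheta}$. Lemma 3(i) therefore shows that $r\mapsto\psi(e^r)$ is convex.

A Gamma variable $\Gamma_l$ of shape $l\ge2$ satisfies $\mathbb E\log\Gamma_l\ge-\log\mathbb E\Gamma_l^{-1}=\log(l-1)$. By Lemma 2(i),

$$\psi(1)\ge\log n!\ge n\log n-n.$$

The arithmetic–geometric mean inequality and Jensen's inequality give

$$\psi(e^{-4})\le n\log\Big(\frac n{20}+2e^{-4}n+\frac n{25}\Big)\le n\log n-2n.$$

By convexity,

$$\psi'(1)\ge\frac{\psi(1)-\psi(e^{-4})}4\ge\frac n4.\tag{5}$$

Set $\xi=\frac kn\operatorname{tr}(MM^*)^{-1}$ and $\upsilon=\frac1k\operatorname{tr}(E\Pi)=\frac1k\|E\Pi\|_F^2\in[0,1]$. Lemma 2(i) and Jensen's inequality give $\mathbb E\xi=1$ and

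$$\mathbb E\xi^{3/2}\le k^{3/2}\frac{\Gamma(k-\frac12)}{\Gamma(k+1)}\le\frac k{k-\frac12}\le2.$$

Let $t\to0$ in (4) and (5). Dominated convergence yields $\mathbb E[\xi\upsilon]\ge1/4$. Hölder's inequality then gives $\mathbb E\upsilon\ge\mathbb E\upsilon^3\ge4^{-3}2^{-2}=1/256$. □

**Lemma 8.** *There is an absolute constant $K_0$ with the following property. Let $8\le k\le d$ and $W=X^TX$, where $X$ is a standard real Gaussian $(d+k+1)\times d$ matrix. Let $\Pi$ project onto the eigenvectors of the $j$ smallest eigenvalues of $W$, where $1\le j<d$. If a procedure makes $N$ measurements of $W$ and returns $U$ with $\dim U\le m$, where $N+dm\le d^2/4$, then*

$$\frac dk\le K_0\Big[\big(j\,\mathbb E\|EW^{-1}\Pi\|_F^2\big)^{1/2}+\frac dj\Big].\tag{6}$$

*Moreover, $\mathbb E\|W^{-1}a\|^4\le K_0d^4/k^6$ for an independent standard Gaussian vector $a$.*

**Proof.** Append the measurements that reveal $W$ on $U$. The remaining space $V$ of symmetric matrices has dimension at least $d^2/4$.

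The density of $W$ is proportional to $\pi(W)=(\det W)^{k/2}e^{-\operatorname{tr}W/2}$ on the positive definite cone. Extended by zero, $\pi$ is continuously differentiable and decays exponentially.

Let $\hat W$ be the conditional mean of $W$ given the transcript. The field $\pi(W)(W-\hat W)$ is tangent to the slice $\hat W+V$, and its divergence on the slice integrates to zero. By Lemma 1, this says

$$\dim V+\mathbb E\big[\operatorname{tr}\big((\tfrac k2W^{-1}-\tfrac12I)(W-\hat W)\big)\,\big|\,\text{transcript}\big]=0.$$

The term containing $I$ has conditional mean zero. Also $\hat W-W=E(\hat W-W)E$ and $W\succeq0$. Consequently,

$$\frac{d^2}{2k}\le\mathbb E\operatorname{tr}\big(W^{-1}(\hat W-W)\big)\le\mathbb E\big[\|\hat W\|\operatorname{tr}(EW^{-1})\big].\tag{7}$$

Let $W'$ be the leading principal submatrix of order $d-j$. By interlacing, $\operatorname{tr}(W^{-1}(I-\Pi))\le\operatorname{tr}(W')^{-1}$. Hence

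$$\operatorname{tr}(EW^{-1})\le\sqrt j\,\|EW^{-1}\Pi\|_F+\operatorname{tr}(W')^{-1}.$$

The diagonal entries of $(W')^{-1}$ have the law of $1/\chi^2_{k+j+2}$, so the last term has $L^2$ norm at most $d/j$. Since $\mathbb E\|\hat W\|^2\le\mathbb E\|W\|^2\lesssim d^2$, the Cauchy–Schwarz inequality in (7) proves (6).

For the last claim, regress the first column of $X$ on the others. This gives $W^{-1}e_1=(1,-\gamma)/s$, where $s\sim\chi^2_{k+2}$ is independent of $\gamma$. The variable $\|\gamma\|^2$ has the law of a ratio $\chi^2_{d-1}/\chi^2_{k+3}$ of independent variables. By rotation invariance,

$$\mathbb E\|W^{-1}a\|^4=\mathbb E\|a\|^4\cdot\mathbb Es^{-4}\cdot\mathbb E(1+\|\gamma\|^2)^2\lesssim d^2k^{-4}(d/k)^2.\qquad\square$$

**Theorem 1.** *There are absolute constants $c,\beta,\rho\in(0,1)$ and $\kappa_0\ge12$ with the following property. For $\kappa_0\le\kappa\le d$, there is a random pair $(H,p)\in\mathbb R^{d\times d}\times\mathbb R^d$ with $\|p\|\le1$ of each of these kinds:*

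*(a) $H=\kappa^{-1}I+S$, where $S^T=-S$ and $\|S\|\le1$;*

*(b) $H=H^T$ and $\kappa^{-2}I\preceq H\preceq I$.*

*In both cases, every procedure that is given $Hp$ and makes at most $cd\kappa$ measurements of $H$ returns a point $\hat u$ with $\mathbb P(\|\hat u-p\|>\rho)\ge\beta$.*

**Proof.** In each case we first fix a large absolute constant $K$. We then take $c$ small and $\kappa_0$ large. Write $N=\lfloor cd\kappa\rfloor$.

(a) Put $n=\lfloor d/6\rfloor$, $k=\lceil K^2n/\kappa\rceil$, $\tau=10^{-2}$ and $m=10^8k$. Since $\kappa\le d\le12n$, we have $k\le2K^2n/\kappa$. Thus

$$m(N+n)\le2\cdot10^8K^2(12c+\kappa_0^{-1})n^2\le n^2/20.$$

In particular $k\le n$. Take $M$ and $\Pi$ as in Lemma 7. Put $b=a/\sqrt k$, where $a$ is an independent standard complex Gaussian vector. Then $\mathbb E\|\Pi b\|^4\le2$.

Apply Lemma 6 with $D=\Pi/\sqrt k$ and $j=k$. Since $14\tau^2<1/256$, its conclusion would contradict Lemma 7. So every $x$ computed from $b$ and $N$ measurements of $M$ satisfies

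$$\mathbb P(\|x-\Pi b\|>\tau)>\tau^4.\tag{8}$$

Identify $\mathbb R^d$ with $\mathbb C^{n+k}\times\mathbb C^n\times\mathbb R^{d-4n-2k}$. With $t=K^2n/\kappa^2$, define

$$S(x,y,z)=\frac{(M^*y,-Mx,0)}{K\sqrt n},\qquad p=\frac1K\Big(\Pi_tb,\frac{M\Pi_tb}{\sqrt t},0\Big).\tag{9}$$

Then $S$ is skew, and for $H=\kappa^{-1}I+S$ direct calculation gives

$$Hp=\frac{(b,0,0)}{K\kappa},\qquad K^2\|p\|^2=b^*\Pi_tb.$$

Every real-linear functional of $M$ is the real part of a complex-linear one. Hence one measurement of $H$ can be simulated by one measurement of $M$.

We have $0\preceq\Pi_t-\Pi\preceq I$ and

$$\mathbb E\,b^*(\Pi_t-\Pi)b\le\frac tk\,\mathbb E\operatorname{tr}(MM^*)^{-1}=\frac{tn}{k^2}\le K^{-2}.$$

By Lemma 2(iii) and Markov's inequality, the event

$$\Omega=\{\|S\|\le1,\ \|p\|\le1,\ \|\Pi_tb-\Pi b\|\le\tau/2\}$$

has probability at least $1-\tau^4/2$ when $K$ is large. On $\Omega$, the bound $\|\hat u-p\|\le\tau/(2K)$ places the first component of $K\hat u$ within $\tau$ of $\Pi b$. By (8), the law of $(H,p)$ conditioned on $\Omega$ has the required property, with $\rho=\tau/(2K)$ and $\beta=\tau^4/2$.

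(b) Before fixing $K$, choose an integer $\ell$ and then $\tau\in(0,1)$ such that

$$K_0\big[\tau\sqrt{\ell(6+4K_0)}+1/\ell\big]<1.$$

Put $k=\lceil Kd/\kappa\rceil\ge8$, $j=\ell k$ and $m=\lceil j/\tau^4\rceil$. For small $c$ and large $\kappa_0$ we have $m(N+d)\le d^2/4$, and hence $k\le j<d$.

Take $W$ and $\Pi$ as in Lemma 8, and let $D=k^{3/2}W^{-1}/d$. Then $\mathbb E\|Da\|^4\le K_0$, and the conclusion of Lemma 6 would contradict (6). So every $x$ computed from $a$ and $N$ measurements satisfies $\mathbb P(\|x-Da\|>\tau)>\tau^4$.

Set $H=W/(Kd)$ and $p=Da/K$. Then $Hp$ is a fixed multiple of $a$. By Lemma 2(iii) and Markov's inequality, the event

$$\{k^2I/(Kd)\preceq W\preceq KdI,\ \|Da\|\le K\}$$

has probability at least $1-\tau^4/2$ when $K$ is large. On this event the pair is of kind (b). Conditioning on it proves the claim with $\rho=\tau/K$ and $\beta=\tau^4/2$.

Finally, take the weaker of the two sets of constants. □

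**Theorem 2.** *For all $d\ge1$ and $T\ge2$,*

$$\mathsf N(\mathcal Q)\asymp d\min\{T,d\},\qquad\mathsf N(\mathcal Q\cap\mathcal P)\asymp d\min\{\sqrt T,d\}.$$

*Moreover,*

$$\mathsf N(\mathcal M)\asymp dT\quad\text{if }T\le d,\qquad\mathsf N(\mathcal P)\asymp d\sqrt T\quad\text{if }T\le d^2.$$

**Proof.** Lemma 4 gives the upper bounds. It remains to prove the two lower bounds for quadratic bifunctions.

Suppose that $\|p\|\le1$, $\|H\|\le2$ and $\langle Hw,w\rangle\ge\mu\|w\|^2$ for all $w$, where $\mu>0$. Define

$$f(u,v)=\tfrac L2\big\langle H\big((1-\theta)u+\theta v-Rp\big),v-u\big\rangle.\tag{10}$$

Here $\theta=0$ in general, and any fixed $\theta\in[0,1/2]$ is allowed if $H$ is symmetric. Then $f\in\mathcal Q$, with $G(u)=\frac L2H(u-Rp)$. If $H$ is symmetric, also $f\in\mathcal P$. Taking $v=Rp$ in (2), every $\varepsilon$-solution satisfies

$$\|u/R-p\|\le2/(\mu T).\tag{11}$$

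We first show that order $d$ values are always needed. Take $H=2I$, so that the right side of (11) is at most $1/2$. The choices $p=\pm e_1$ show that at least one value is needed.

For large $d$, let $p$ be centred Gaussian with covariance $\frac3{4d}I$. Each value is determined by one measurement of $p$. After at most $d/2$ values, Lemma 1 leaves a centred Gaussian component in dimension at least $d/2$. Among balls of a given radius, the centred one has the largest Gaussian measure. So (11) holds with probability at most $\mathbb P(\chi^2_{\lceil d/2\rceil}\le d/3)$, which tends to zero. Since $\mathbb P(\|p\|\le1)\to1$, the claim follows.

Now take $\kappa=\min\{\rho T/6,d\}$ in case (a) of Theorem 1, and $\kappa=\min\{\sqrt{\rho T/6},d\}$ in case (b). If $\kappa<\kappa_0$, the bound of order $d$ suffices. Otherwise draw $(H,p)$ from Theorem 1. Given $Hp$, each value of (10) is determined by one measurement of $H$. By (11), a method with $N$ values finds a point within $\rho/3$ of $p$ with probability at least $2/3$ on each instance.

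Run it independently $r$ times, where $r$ is an absolute constant with $e^{-r/18}<\beta$. By Hoeffding's inequality, with probability greater than $1-\beta$, more than half of the points are within $\rho/3$ of $p$. In that case some output is within $2\rho/3$ of more than half of the outputs, and every such output is within $\rho$ of $p$. Theorem 1 forces $rN>cd\kappa$. □

A quadratic problem is determined by $O(d^2)$ values. To pass this limit, we hide independent problems at successive scales, in the manner of Nemirovsky and Yudin [27].

**Theorem 3.** *There is an absolute constant $d_0$ such that, for $T\ge d\ge d_0$,*

$$\frac{d^2\log T}{\log d}\lesssim\mathsf N(\mathcal M)\lesssim d^2\log T.$$

*The same bounds hold if monotonicity in $f_1$ is replaced by pseudomonotonicity on $C$.*

**Proof.** By Lemma 5, only the lower bound for $\mathcal M$ is needed. Put $J=\lfloor\log T/(8\log d)\rfloor$. If $J$ is below an absolute constant, Theorem 2 suffices. We therefore assume that $J$ is large. Rescale so that $R=1$, $L=23$ and $\varepsilon=23/T$.

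*Construction.* Draw independent pairs $(H_j,p_j)$, $1\le j\le J$, from Theorem 1(a) with $\kappa=d$. Set $H_0=I/d$, $z_0=0$ and

$$s_j=d^{-8j},\quad z_{j+1}=z_j+\tfrac12s_jp_{j+1},\quad F_j(u)=H_j(u-z_j),\quad\mathcal B_j=\mathcal B(z_j,31ds_j).$$

Then $\|z_J\|\le1$ and $\mathcal B_{j+1}\subset\mathcal B(z_j,s_j)\subset\mathcal B_j$.

Let $\chi$ equal $1$ on $[0,2]$, equal $3-t$ on $[2,3]$, and vanish afterwards. Let

$$\omega(t)=14(t-1)_+\quad(t\le3),\qquad\omega(t)=\big(28-(t-3)/d\big)_+\quad(t\ge3).$$

Put $G_0=F_0$. With $t=\|u-z_j\|/s_j$, define

$$G_{j+1}(u)=G_j(u)+\chi(t)\big(F_{j+1}(u)-F_j(u)\big)+\frac{\omega(t)}t(u-z_j).\tag{12}$$

By induction, $G_j=F_j$ on $\mathcal B_j$, and $G_J=G_j$ outside $\mathcal B_j$.

The map (12) is continuous and piecewise smooth. On $\mathcal B_j$, its Jacobian is almost everywhere a sum of three terms.

- The first is $(1-\chi)H_j+\chi H_{j+1}$. It has norm at most $2$ and symmetric part $I/d$.
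- The second comes from $\chi'$ and occurs only for $2<t<3$. There $\|F_{j+1}-F_j\|\le2\cdot3s_j+2\cdot s_j/2=7s_j$, so this term has norm at most $7$.
- The third is symmetric, with eigenvalues $\omega'(t)$ and $\omega(t)/t$. These lie in $[-1/d,14]$, and they are at least $7$ for $2<t<3$.

The sum has positive semidefinite symmetric part and norm at most $23$. Hence $G_J$ is monotone and $23$-Lipschitz. Thus $f(u,v)=\langle G_J(u),v-u\rangle$ belongs to $\mathcal M$, with solution $z_J$.

If $u\notin\mathcal B_J$, compare $u$ with the point where the segment $[z_J,u]$ leaves $\mathcal B_J$. Monotonicity gives

$$\langle G_J(u),u-z_J\rangle\ge31s_J\|u-z_J\|>\varepsilon\|u-z_J\|.$$

So every $\varepsilon$-solution lies in $\mathcal B_J$.

*The cost of one scale.* Take a method with $N$ values. After it stops, let it query its own output forever. Let $\sigma_j$ be the index of the first query whose first argument lies in $\mathcal B_j$. All earlier answers come from $G_j$. Therefore $\sigma_j$ is determined by the seed and the first $j$ pairs.

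Condition on these data and suppose that $\sigma_j<\infty$. With $q=\lfloor cd^2/2\rfloor$, we claim that

$$\mathbb P(\sigma_{j+1}\ge\sigma_j+q)\ge\beta/2.\tag{13}$$

Write $(H,p)=(H_{j+1},p_{j+1})$. Given $Hp$, formula (12) lets us simulate a value for $G_{j+1}$ by one measurement of $H$. Simulate the $q$ queries starting at $\sigma_j$. For their first arguments $u$, list the points $\tilde u=2(u-z_j)/s_j$.

If $\sigma_{j+1}<\sigma_j+q$, some listed point has $\|H(\tilde u-p)\|\le124d^{-7}$. On the other hand, every point with $\|\tilde u-p\|>\rho$ has $\|H(\tilde u-p)\|\ge\rho/d$.

Draw a fresh standard Gaussian vector $a$. Using $q$ more measurements, select the listed point that minimizes $|\langle H(\tilde u-p),a\rangle|$. For the close point, this quantity exceeds $d^{-4}$ with probability at most $124d^{-3}$. The probability that it is at most $d^{-4}$ for some distant point is at most $qd^{-3}/\rho\le1/(\rho d)$. For large $d$ these probabilities sum to at most $\beta/2$.

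We have used at most $cd^2$ measurements, so Theorem 1 gives

$$\mathbb P(\sigma_{j+1}<\sigma_j+q)-\beta/2\le1-\beta.$$

This is (13).

*Summing the scales.* Call $j\in\{0,\dots,J-1\}$ slow if $\sigma_j=\infty$ or $\sigma_{j+1}\ge\sigma_j+q$. By (13), the number of slow indices stochastically dominates a binomial variable with parameters $J$ and $\beta/2$. For large $J$, it is at least $\beta J/4$ with probability greater than $1/2$.

The method succeeds with probability at least $2/3$, and then $\sigma_J\le N+1$. The two events intersect, so $N\ge q\beta J/4$. □

## 5. Variational Inequalities, Games and the Nash–Cournot Model

For $f(u,v)=\langle G(u),v-u\rangle$, the value $f(u,u+w)$ is the component of $G(u)$ along $w$. The hard instances for $\mathcal M$ have this form.

**Corollary 1.** *Consider variational inequalities on $C$ with a monotone $L$-Lipschitz operator $G:\mathbb R^d\to\mathbb R^d$ and a solution of norm at most $R$. Suppose that each query returns one number $\langle G(u),w\rangle$. For $2\le T\le d$, order $dT$ queries are necessary and sufficient to achieve (2) with probability $2/3$.*

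In this range, no cyclic, random or adaptive choice of coordinates improves the worst-case order of Algorithm 1 in terms of $L$. Gains under additional coordinatewise assumptions, as in [16], are not excluded.

**Corollary 2.** *Let $2\le T\le d$. Consider convex–concave payoffs $\mathcal L(x,y)$ in total dimension $d$, with $L$-Lipschitz gradient and a saddle point of norm at most $R$. In the worst case, order $dT$ exact payoff values are necessary and sufficient to find a point with $\|\nabla\mathcal L\|\le\varepsilon$ with probability $2/3$.*

**Proof.** For the upper bound, apply Algorithm 1 to finite differences for $(\nabla_x\mathcal L,-\nabla_y\mathcal L)$.

For the lower bound, let $\Sigma$ change the sign of the $y$-component in (9). Then $\Sigma H$ is symmetric, and $\frac L2H(u-Rp)$ is the saddle operator of

$$\mathcal L(u)=\tfrac L4\langle\Sigma Hu,u\rangle-\tfrac{LR}2\langle\Sigma Hp,u\rangle.$$

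Given $Hp$, a payoff value is determined by one measurement of $H$. The proof of Theorem 2 now applies. In its first step, where $H=2I$, any splitting of the coordinates may be used. □

**Example 1.** The Nash–Cournot test problem of [4,6] is

$$f(u,v)=\langle Au+Bv+b,v-u\rangle$$

on a box. The matrix $B$ is symmetric positive semidefinite, and $A-B$ is symmetric positive definite. Formula (10) with $\theta=1/4$ and symmetric $H$ has exactly this form. If the box contains $\mathcal B(0,R)$, the members of this model that satisfy Assumption 1 therefore have complexity

$$\asymp d\min\{\sqrt T,d\}.$$

For $1\ll T\le d$, this standard test family is easier than the general monotone problem by a factor of order $\sqrt T$.

**Corollary 3.** *Let $LR^2/\delta\ge8$. Consider convex quadratics $g$ on $\mathbb R^d$ with $L$-Lipschitz gradient and a minimizer of norm at most $R$. Every randomized method that achieves $g(u)-\min g\le\delta$ with probability $2/3$ on this class needs*

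$$\gtrsim d\min\{\sqrt{LR^2/\delta},\,d\}$$

*exact values of $g$.*

**Proof.** For symmetric $H$, take $g(u)=\frac L4\langle Hu,u\rangle-\frac{LR}2\langle Hp,u\rangle$. An error of at most $\delta$ gives $\|u/R-p\|^2\le4\delta/(\mu LR^2)$. Repeat the proof of Theorem 2 with this bound in place of (11), and with $\kappa=\min\{\frac\rho6\sqrt{LR^2/\delta},d\}$. □

For $LR^2/\delta\le d^2$, this matches the accelerated random search of Nesterov and Spokoiny [15]. Minimization from exact values is an active subject, and this corollary may overlap with very recent preprints.

## 6. Conclusions

For $2\le T\le d$, smooth monotone equilibrium problems need order $dT$ values of the bifunction, and an anchored extragradient method with finite differences attains this order. For quadratic problems and for the symmetric Nash–Cournot model, the order is determined for every $T\ge2$. The constants are absolute, and we have not tried to make them small.

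Two questions remain open. For nonlinear problems with $T>d$, a factor of at most $\log d$ separates our bounds. For pseudomonotone problems with $T<d$, and for bifunctions with nonsmooth sections, our lower bounds apply but we do not claim that they are sharp.
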